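# A Short Proof of Adaptivity in Semiparametric GARCH(1,1) Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drost and Klaassen (1997) showed that the two autoregression parameters of a reparametrized GARCH(1,1) in mean model can be estimated adaptively, with location and scale as unknown nuisance parameters. They assume strict stationarity, finite Fisher information for location and scale, an asymptotically uninformative starting value, and a $\sqrt n$-consistent preliminary estimator. We give a short proof of this theorem, and of the accompanying uniform LAN Theorem, under the same assumptions.

The score is fitted by one ridge regression on bounded smooth functions of the residuals. Efficiency then follows from Taylor's formula and the variance of a martingale. The argument needs no density estimate, discretization, sample splitting, or general theorem on time-series experiments. A preliminary rate $n^{-\gamma}$ with $\gamma>1/4$ turns out to suffice.

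*Keywords:* adaptivity, (integrated) GARCH (in mean), LAN, ridge regression, score matching.

## 1 Introduction.

Volatility in financial returns is persistent, and the GARCH model of Engle (1982) and Bollerslev (1986) is the standard description of this persistence. Its rescaled innovations are rarely normal, so one would like to know how much precision is lost when their density is unknown. Linton (1993) found a parametrization of ARCH in which nothing is lost for the autoregression parameters, provided location and scale are treated as nuisance parameters. Drost and Klaassen (1997) [DK from now on] proved this for GARCH(1,1). They require no moments beyond the logarithmic one in the stationarity condition, so integrated models and Cauchy innovations are covered.

The proof in DK has three layers. Estimates specific to GARCH are used to check the hypotheses of the general LAN Theorem of Drost, Klaassen, and Werker (1997) [DKW]. A second theorem of DKW builds an efficient estimator by discretization and sample splitting. Finally, a consistent kernel estimator of the score is taken from Bickel, Klaassen, Ritov, and Wellner (1993). Discretization and splitting remain the method in the recent account of Klaassen (2023). Koul and Schick (1997) dispense with splitting in nonlinear autoregressions under additional conditions, and Ling and McAleer (2003) do so for the mean parameters of ARMA-GARCH models with symmetric errors. Francq and Zakoïan (2013) obtain LAN by Taylor expansion for densities with three derivatives. Francq and Zakoïan (2022) obtain it from a conditional form of quadratic mean differentiability.

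Our proof of the theorem of DK rests on three observations.

1. The autoregression parameters act on the data only through a scale factor. So only one function has to be estimated, the scale score of the *unstandardized* innovation. Location and scale need not be estimated at all.
2. The conditional variance is a polynomial in these parameters with nonnegative coefficients. One weighted sum of its terms therefore controls every remainder in the paper.
3. A ridge fit of the score on about $\log n$ bounded smooth functions differs from a *nonrandom* function by an error that is polynomially small in $n$. The nonrandom function may approach the score arbitrarily slowly, because centering the regressors removes the bias.

Several ingredients are borrowed. Fitting a score by a series, through integration by parts, goes back to Beran (1976). The closest precedents for our estimator are Newey (1988) and Robinson (2005), who let the number of terms grow to obtain adaptive estimators in regression and in fractional time series, respectively. Powers of a bounded transformation are a basis used by Newey. The penalized criterion is due to Cox (1985); the method is now called score matching [Hyvärinen (2005); see Feng, Kao, Xu, and Samworth (2024) for regression]. Centering the regressors is as in Bickel (1982). The product bound (A.1) and the stationary approximation in Proposition A.2 are ideas found in Lee and Hansen (1994) and DK. Moment bounds like Proposition A.1, and the nonsingularity argument, are familiar from Berkes, Horváth, and Kokoszka (2003). Our derivation of LAN is Le Cam's square root argument in martingale form [cf. Swensen (1985) and McNeney and Wellner (2000)].

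The contribution is to combine these into a short and complete proof. The ridge term is what keeps it short. It bounds the inverse of the growing Gram matrix for free, and it reduces the approximation of the score to the theorem of Weierstrass. Apart from textbook analysis and the ergodic theorem, the proofs quote only the martingale central limit theorem and Le Cam's first lemma.

Section 2 contains the model, the LAN Theorem, and the resulting efficiency bound. The estimator is given in Section 3, and Section 4 concludes. The proofs are collected in the Appendix.

## 2 LAN and Convolution Theorem.

Let $\nu=(\alpha,\beta)^\top\in(0,\infty)^2$, $\eta=(\mu,\sigma)^\top\in\mathbb R\times(0,\infty)$, and $\theta=(\nu^\top,\eta^\top)^\top$. We observe a starting value $h_1>0$ and $y_1,\dots,y_n$, where

$$y_t=h_t^{1/2}\xi_t,\qquad \xi_t=\mu+\sigma\varepsilon_t,\qquad h_{t+1}=1+\beta h_t+\alpha y_t^2. \tag{2.1}$$

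The $\varepsilon_t$ are i.i.d. with density $g$ and independent of $h_1$. Any convention fixing the location and scale of $g$ may be used to identify $\eta$.

Fix $\theta_0$ and $g$, and let $f$ be the density of $\xi=\mu_0+\sigma_0\varepsilon$. We call a sequence $\theta_n$ *local* if $\sqrt n(\theta_n-\theta_0)$ is bounded. The following three assumptions are those of DK. The first is the stationarity condition of Nelson (1990).

ASSUMPTION A. $E\log(\beta_0+\alpha_0\xi^2)<0$.

ASSUMPTION B. The density $g$ is absolutely continuous and $\int(1+x^2)(g'/g)^2g\,dx<\infty$. Equivalently, its Fisher informations for location and scale are finite.

ASSUMPTION C. Let $\bar g_\theta$ be the density of $h_1$. For local sequences $\theta_n,\tilde\theta_n$ with $\sqrt n(\tilde\theta_n-\theta_n)$ convergent, $\log(\bar g_{\tilde\theta_n}/\bar g_{\theta_n})(h_1)\to0$ in probability under $\theta_n$.

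Running the recursion in (2.1) on the data with an arbitrary $\nu$, starting from $h_1$, defines $h_t(\nu)$. Put

$$L_t(\nu)=\tfrac12\log h_t(\nu),\qquad q_t(\nu)=\frac{\partial L_t(\nu)}{\partial\nu},\qquad \xi_t(\nu)=y_te^{-L_t(\nu)},\qquad \varepsilon_t(\theta)=\frac{\xi_t(\nu)-\mu}{\sigma}.$$

An omitted argument means $\nu_0$ or $\theta_0$. We write $\operatorname{av}$ for $n^{-1}\sum_{t=1}^n$, and we set

$$\bar q(\nu)=\operatorname{av}q_t(\nu),\qquad \Sigma_n(\nu)=\operatorname{av}\{q_t(\nu)-\bar q(\nu)\}\{q_t(\nu)-\bar q(\nu)\}^\top .$$

By Proposition A.2, under $\theta_0$ we have $\bar q\to m$ and $\Sigma_n\to\Sigma$ almost surely, with $m$ and $\Sigma$ nonrandom and $\Sigma$ positive definite.

The location-scale score of $g$ and the scale score of $f$ are

$$\psi(x)=-\begin{pmatrix}(g'/g)(x)\\ 1+x(g'/g)(x)\end{pmatrix},\qquad \kappa(x)=-1-x(f'/f)(x),$$

with $0/0=0$. They are related by $\kappa(\xi)=\sigma_0^{-1}\eta_0^\top\psi(\varepsilon)$. Proposition A.3 shows that $I_{ls}=E\psi(\varepsilon)\psi(\varepsilon)^\top$ is positive definite, so $J=E\kappa^2(\xi)>0$. The conditional score and its normalized sum are

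$$\dot l_t(\theta)=W_t(\theta)\psi(\varepsilon_t(\theta)),\qquad W_t(\theta)=\sigma^{-1}\begin{pmatrix}q_t(\nu)\eta^\top\\ \mathrm{Id}_2\end{pmatrix},\qquad Z_n(\theta)=\sqrt n\operatorname{av}\dot l_t(\theta).$$

Let $I$ be the almost sure limit under $\theta_0$ of $\operatorname{av}W_tI_{ls}W_t^\top$, which exists because $\bar q$ and $\Sigma_n$ converge. With

$$B=\begin{pmatrix}\mathrm{Id}_2&-m\eta_0^\top\\0&\mathrm{Id}_2\end{pmatrix}\quad\text{we have}\quad B\dot l_t=\begin{pmatrix}(q_t-m)\kappa(\xi_t)\\ \sigma_0^{-1}\psi(\varepsilon_t)\end{pmatrix},\qquad BIB^\top=\begin{pmatrix}J\Sigma&0\\0&\sigma_0^{-2}I_{ls}\end{pmatrix}.$$

Hence $I$ is positive definite. Moreover, $\Pi=(\mathrm{Id}_2,0_{2\times2})$ satisfies $\Pi B^\top=\Pi$, so that

$$\Pi I^{-1}\dot l_t=(J\Sigma)^{-1}(q_t-m)\kappa(\xi_t),\qquad \Pi I^{-1}\Pi^\top=(J\Sigma)^{-1}. \tag{2.2}$$

Denote by $\Lambda_n(\tilde\theta,\theta)$ the log-likelihood ratio of the observations for $\tilde\theta$ against $\theta$, with $g$ fixed.

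**Theorem 2.1 (LAN)** *Let Assumptions A–C hold, and let $\theta_n,\tilde\theta_n$ be local sequences with $\lambda_n=\sqrt n(\tilde\theta_n-\theta_n)\to\lambda$. Then, under $\theta_n$,*

$$\Lambda_n(\tilde\theta_n,\theta_n)=\lambda^\top Z_n(\theta_n)-\tfrac12\lambda^\top I\lambda+o_P(1), \tag{2.3}$$

$$Z_n(\theta_n)\xrightarrow{D}N(0,I),\qquad \operatorname{av}\dot l_t(\theta_n)\dot l_t(\theta_n)^\top\xrightarrow{P}I. \tag{2.4}$$

*The laws of the observations under $\theta_n$ and $\theta_0$ are mutually contiguous.*

An estimator $T_n$ of $\nu$ is *regular* if $\sqrt n(T_n-\nu_n)$ has one and the same limit law under all local sequences $\theta_n$. By Theorem 2.1 and (2.2), the theorem of Hájek (1970) takes the following form. It supplies the benchmark and is not used in our proofs.

**Theorem 2.2 (Convolution Theorem)** *Under Assumptions A–C, the limit law of a regular estimator of $\nu$ is the convolution of $N(0,(J\Sigma)^{-1})$ with a probability measure.*

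This bound refers to the model with $g$ known and $\eta$ unknown. As in DK, an estimator is *adaptive* if it does not use $g$, is regular, and is asymptotically linear in the efficient influence function (2.2). It then attains the bound.

## 3 Adaptive Estimators.

Like DK, we take a preliminary estimator as given.

ASSUMPTION D. There is an estimator $\hat\nu_n\in(0,\infty)^2$, not depending on $g$, such that $\hat\nu_n-\nu_0=O_P(n^{-\gamma})$ under $\theta_0$ for some $\gamma\in(1/4,1/2]$.

The corresponding assumption of DK asks for a $\sqrt n$-consistent estimator of all of $\theta$, and implies this one with $\gamma=1/2$.

**Theorem 3.1** *Under Assumptions A–D, the estimator $T_n$ defined in (3.3) below is adaptive for $(\alpha,\beta)$. More precisely, under every local sequence $\theta_n$,*

$$\sqrt n(T_n-\nu_n)=\Pi I^{-1}Z_n(\theta_n)+o_P(1)\xrightarrow{D}N\big(0,(J\Sigma)^{-1}\big), \tag{3.1}$$

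*and the matrix $\hat J\hat\Sigma$ in (3.3) converges in probability to $J\Sigma$.*

To describe the estimator, let $D$ be the operator $D\phi(x)=x\phi'(x)$. If $\phi$ is continuously differentiable and $\phi$ and $D\phi$ are bounded, then Proposition A.3 gives

$$E\,\phi(\xi)\kappa(\xi)=E\,D\phi(\xi). \tag{3.2}$$

Thus we can regress $\kappa$ on such functions without knowing $\kappa$. Take

$$k=\lceil\log n\rceil,\qquad u(x)=x(1+x^2)^{-1/2},\qquad b=(1,u,\dots,u^k)^\top .$$

Since $Du^j=j(u^j-u^{j+2})$ and $|u|<1$, the vectors $b$, $Db$, and $D^2b$ have length $O(k^3)$, uniformly in $x$. Define

$$G_n(\nu)=\operatorname{av}(bb^\top)(\xi_t(\nu)),\qquad d_n(\nu)=\operatorname{av}Db(\xi_t(\nu)),\qquad S_n(\nu)=\operatorname{av}\{q_t(\nu)-\bar q(\nu)\}\,b(\xi_t(\nu))^\top .$$

Let $\hat G,\hat d,\hat S,\hat\Sigma$ be the values of $G_n,d_n,S_n,\Sigma_n$ at $\hat\nu_n$. The estimator is

$$T_n=\hat\nu_n+(\hat J\hat\Sigma)^{-1}\hat S\hat c,\qquad\text{where}\quad \hat c=(\hat G+k^{-1}\mathrm{Id})^{-1}\hat d,\quad \hat J=\hat c^\top\hat d. \tag{3.3}$$

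If $\hat J\hat\Sigma$ is singular we put $T_n=\hat\nu_n$. The function $\hat c^\top b$ estimates $\kappa$, and (3.3) is a Newton step along the estimated efficient score. Every part of it is computed from the full sample.

## 4 Conclusions.

The adaptivity theorem of DK can be proved directly, because the score can be approximated by smooth functions whose coefficients are estimated at a polynomial rate. The roughness of $g$ then affects only a deterministic approximation error, for which no rate is needed. The same argument gives a consistent estimator of the asymptotic variance and allows a slower preliminary estimator.

Our estimator differs from the kernel estimator studied in DK. Its basis and penalty were chosen to keep the proof short, and we make no claim about its behavior in moderate samples.

## A Appendix.

Let $\mathcal F_t=\sigma(h_1,y_1,\dots,y_t)$, and let $E_{t-1}$ be conditional expectation given $\mathcal F_{t-1}$. Vectors and arrays carry the Euclidean norm $|\cdot|$. The norm of $L_2(dx)$ is $\|\cdot\|$, and $\|\cdot\|_p$ is the $L_p$ norm of a random variable. Constants $C$ do not depend on $t$ or $n$.

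We start with three propositions, which use Assumptions A and B. Probabilities in them refer to $\theta_0$, and $A_t=\beta_0+\alpha_0\xi_t^2$.

**Proposition A.1** *There are a ball $U$ centered at $\nu_0$ and $\mathcal F_{t-1}$-measurable variables $M_t\ge1$ with $\sup_tEM_t^4<\infty$ such that $M_t$ bounds all partial derivatives of $L_t$ of orders one, two, and three on $U$. For each fixed $t$, $M_t$ is a bounded function of the data.*

PROOF: Iteration of (2.1) gives $h_t(\nu)=\sum_{i=0}^{t-1}\beta^ip_{ti}(\alpha)$, where $p_{ti}(\alpha)=1+\alpha y_{t-1-i}^2$ for $i<t-1$ and $p_{t,t-1}=h_1$. The weights $\pi_{ti}=\beta_0^ip_{ti}(\alpha_0)/h_t$ sum to one. Since $p_{ti}(\alpha_0)\le h_{t-i}$ and $h_{s+1}\ge A_sh_s$,

$$\pi_{ti}\le\frac{\beta_0^ih_{t-i}}{h_t}\le\prod_{s=t-i}^{t-1}\frac{\beta_0}{A_s}. \tag{A.1}$$

The factors are i.i.d. and almost surely smaller than one, so $\omega=\|\beta_0/A_1\|_{24}<1$ and $\|\pi_{ti}\|_{24}\le\omega^i$. Choose $\rho>1$ with $\rho^2\omega<1$, and put $N_t=\sum_i\rho^{2i}\pi_{ti}$. Then $1\le N_t\le\rho^{2t}$ and $\|N_t\|_{24}\le(1-\rho^2\omega)^{-1}$.

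Take $U$ so small that $\alpha/\alpha_0$ and $\beta/\beta_0$ lie in $[1/\rho,\rho]$ on $U$. There, each derivative of $\beta^ip_{ti}(\alpha)$ of order at most three is bounded by $C(1+i)^3\rho^i\pi_{ti}h_t$. The corresponding derivative of $h_t(\nu)$ is therefore at most $CN_th_t$. On the other hand, by Jensen's inequality,

$$\frac{h_t(\nu)}{h_t}\ge\rho^{-1}\sum_i\rho^{-i}\pi_{ti}\ge\rho^{-1}\Big(\sum_i\rho^i\pi_{ti}\Big)^{-1}\ge\frac1{\rho N_t}.$$

So these derivatives, divided by $h_t(\nu)$, are at most $CN_t^2$. The derivatives of $L_t$ in question are polynomials of degree at most three in such ratios. Take $M_t=CN_t^6$. □

**Proposition A.2** *Almost surely $\bar q\to m$ and $\Sigma_n\to\Sigma$, where $m$ and $\Sigma$ are nonrandom and $\Sigma$ is positive definite.*

PROOF: With $H_t=\partial h_t(\nu_0)/\partial\nu$ we have $q_t=H_t/(2h_t)$ and

$$h_{t+1}=1+A_th_t,\qquad H_{t+1}=\beta_0H_t+h_t(\xi_t^2,1)^\top. \tag{A.2}$$

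Extend the i.i.d. sequence $\xi_t$ to all integers $t$, and put

$$h_t^*=1+\sum_{i\ge1}A_{t-1}\cdots A_{t-i},\qquad H_t^*=\sum_{i\ge0}\beta_0^ih^*_{t-1-i}(\xi_{t-1-i}^2,1)^\top .$$

The first series converges by Assumption A and the strong law. The $i$th term of the second, divided by $h_t^*$, has length at most $C\beta_0^ih^*_{t-i}/h^*_t$. As in (A.1), this has $L_2$ norm at most $C\omega^i$. Hence $(h_t^*,H_t^*)$ solves (A.2), and $q_t^*=H_t^*/(2h_t^*)$ is stationary, ergodic, and square integrable. Let $m$ and $\Sigma$ be its mean and covariance matrix.

Almost surely, $h_t-h_t^*=A_1\cdots A_{t-1}(h_1-h_1^*)\to0$. Also

$$|H_{t+1}-H_{t+1}^*|\le\beta_0|H_t-H_t^*|+C|h_{t+1}-h_{t+1}^*|,$$

and Assumption A forces $\beta_0<1$, so $H_t-H_t^*\to0$. Since $h_t\ge1$ for $t\ge2$,

$$q_t-q_t^*=\frac{H_t-H_t^*}{2h_t}-q_t^*\,\frac{h_t-h_t^*}{h_t}=o(1)(1+|q_t^*|).$$

The ergodic theorem now gives $\operatorname{av}|q_t-q_t^*|^2\to0$, and with it both limits.

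Suppose $x^\top\Sigma x=0$. Then there is a constant $\tau$ with $x^\top H_t^*=\tau h_t^*$ almost surely for all $t$. Substitution in (A.2) yields

$$(x_1-\tau\alpha_0)\xi_t^2+x_2=\tau/h_t^*.$$

The two sides are independent, hence constant. But $\xi_t^2$ is not constant, and by (A.2) neither is $h_t^*$. Thus $x_1=\tau\alpha_0$ and $\tau=0$, which gives $x=0$. □

The third proposition collects classical facts about location-scale families. For $v\in\mathbb R\times(-1,\infty)$ let $g_v$ be the density of $v_1+(1+v_2)\varepsilon$.

**Proposition A.3** *We have $E\psi(\varepsilon)=0$, the matrix $I_{ls}$ is positive definite, (3.2) holds, and*

$$\big\|\sqrt{g_v}-\sqrt g-\tfrac12v^\top\psi\sqrt g\big\|=o(|v|)\quad\text{as }v\to0. \tag{A.3}$$

PROOF: Let $F$ be one of $g$, $xg$, and $xf\phi$, with $\phi$ as in (3.2). Then $F'$ is integrable, so $F$ has limits at $\pm\infty$. These vanish because $F/(1+|x|)$ is integrable. Hence $\int F'=0$, which gives $E\psi(\varepsilon)=0$ and (3.2). If $v^\top I_{ls}v=0$, then $(v_1+v_2x)g(x)$ has derivative zero and is constant. For a probability density this is possible only if $v=0$.

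Letting $\epsilon\downarrow0$ in $\sqrt{g+\epsilon}$ shows, by dominated convergence, that $\sqrt g$ is locally absolutely continuous with derivative $g'/(2\sqrt g)$. The operators

$$V_v\phi(x)=(1+v_2)^{-1/2}\phi\big((x-v_1)/(1+v_2)\big)$$

are isometries of $L_2(dx)$ and tend strongly to the identity as $v\to0$. Differentiating $V_{\tau v}\sqrt g$ with respect to $\tau$ gives, almost everywhere,

$$\sqrt{g_v}-\sqrt g=\tfrac12\int_0^1(1+\tau v_2)^{-1}V_{\tau v}(v^\top\psi\sqrt g)\,d\tau .$$

Now (A.3) follows from Minkowski's inequality and strong continuity, applied to the two components of $\psi\sqrt g$. □

PROOF OF THE LAN THEOREM 2.1: We use the martingale central limit theorem in the following form [Hall and Heyde (1980), Corollary 3.1 and Theorem 2.23]. Let $z_t=z_{nt}$ be an array of square integrable martingale differences. Suppose that, in probability, $\sum E_{t-1}z_t^2$ tends to a constant $s^2$ and $\sum E_{t-1}z_t^21_{\{|z_t|>\epsilon\}}\to0$ for all $\epsilon>0$. Then

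$$\sum z_t\xrightarrow{D}N(0,s^2),\qquad\sum z_t^2\xrightarrow{P}s^2,\qquad\max_t|z_t|\xrightarrow{P}0. \tag{A.4}$$

For large $n$, Proposition A.1 gives $|W_t(\theta_n)|\le CM_t$ and $|W_t(\theta_n)-W_t(\theta_0)|\le Cn^{-1/2}M_t$. Hence, under $\theta_0$,

$$\operatorname{av}M_t^4=O_P(1),\qquad\operatorname{av}W_t(\theta_n)I_{ls}W_t(\theta_n)^\top\xrightarrow{P}I. \tag{A.5}$$

Assume for the moment that (A.5) also holds under $\theta_n$. We work under $\theta_n$ and write $\varepsilon_t$ for $\varepsilon_t(\theta_n)$.

Given $\mathcal F_{t-1}$, the variable $\varepsilon_t$ has density $g$ under $\theta_n$ and density $g_{v_t}$ under $\tilde\theta_n$, where

$$v_t=\sigma_n^{-1}\big\{e^{L_t(\tilde\nu_n)-L_t(\nu_n)}\tilde\eta_n-\eta_n\big\}.$$

Put $w_t=n^{-1/2}W_t(\theta_n)^\top\lambda$. By (A.5), $\max_tM_t=O_P(n^{1/4})$. On the event $\max_tM_t\le\sqrt n$, Taylor's formula gives

$$|v_t-w_t|\le C\big(n^{-1}M_t^2+n^{-1/2}|\lambda_n-\lambda|M_t\big).$$

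Consequently, with $s^2=\lambda^\top I\lambda$,

$$\sum|v_t-w_t|^2\xrightarrow{P}0,\quad\max_t|w_t|\xrightarrow{P}0,\quad\sum|w_t|^2=O_P(1),\quad\sum w_t^\top I_{ls}w_t\xrightarrow{P}s^2 .$$

Together with (A.3) this implies

$$\sum\big\|\sqrt{g_{v_t}}-\sqrt g-\tfrac12w_t^\top\psi\sqrt g\big\|^2\xrightarrow{P}0. \tag{A.6}$$

The martingale differences $z_t=w_t^\top\psi(\varepsilon_t)$ satisfy (A.4), since their Lindeberg sum is at most

$$\sum|w_t|^2\int|\psi|^21_{\{|\psi|\max_j|w_j|>\epsilon\}}\,g\,dx\xrightarrow{P}0 .$$

As $\lambda$ is arbitrary, this proves (2.4).

Next let $\zeta_t=(g_{v_t}/g)^{1/2}(\varepsilon_t)-1$ and $e_t=\zeta_t-z_t/2$. By (A.6), $\sum E_{t-1}e_t^2\to0$ in probability. It follows that

$$\sum e_t^2\xrightarrow{P}0,\qquad\sum(e_t-E_{t-1}e_t)\xrightarrow{P}0 .$$

To see this, discard all terms from the first time that the predictable sum $\sum_{j\le t}E_{j-1}e_j^2$ exceeds $\epsilon$, and apply the inequalities of Markov and Chebyshev. By (A.6) again,

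$$\sum E_{t-1}e_t=\sum\Big(\int\sqrt{g_{v_t}g}\,dx-1\Big)=-\tfrac12\sum\big\|\sqrt{g_{v_t}}-\sqrt g\big\|^2\xrightarrow{P}-s^2/8 .$$

Thus $2\sum\zeta_t=\sum z_t-s^2/4+o_P(1)$, while $\sum\zeta_t^2\to s^2/4$ and $\max_t|\zeta_t|\to0$ in probability. By Assumption C,

$$\Lambda_n(\tilde\theta_n,\theta_n)=2\sum\log(1+\zeta_t)+o_P(1)=2\sum\zeta_t-\sum\zeta_t^2+o_P(1)=\sum z_t-\tfrac12s^2+o_P(1),$$

which is (2.3).

It remains to remove the provisional assumption. It holds for $\theta_n\equiv\theta_0$, so that case is proved. By Le Cam's first lemma, a log-likelihood ratio with limit law $N(-s^2/2,s^2)$ implies mutual contiguity [van der Vaart (1998), Example 6.5]. Passing to subsequences, we find that the laws under any local sequence and under $\theta_0$ are mutually contiguous. This transfers (A.5) from $\theta_0$ to $\theta_n$. □

PROOF OF THEOREM 3.1: Until the last step we work under $\theta_0$. Put $\delta=n^{-\gamma}\ge n^{-1/2}$. Write $\tilde O(\epsilon_n)$ for an array whose norm is $O_P(k^p\epsilon_n)$ for some fixed $p$. Then $\tilde O(\delta)=o_P(1)$ and $\tilde O(\delta^2)=o_P(n^{-1/2})$.

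We need two simple bounds. First, the chain rule gives

$$\partial\phi(\xi_t(\nu))/\partial\nu=-D\phi(\xi_t(\nu))\,q_t(\nu).$$

So the first derivatives of $G_n,d_n,\Sigma_n$ and the second derivatives of $S_n$ are bounded on $U$ by $Ck^p\operatorname{av}M_t^3=\tilde O(1)$. Second, let $x_t$ be real and $\mathcal F_{t-1}$-measurable with $Ex_t^2\le C$, and let $\phi$ be a nonrandom, possibly vector-valued function. Orthogonality of martingale differences gives

$$E\big|\operatorname{av}x_t\{\phi(\xi_t)-E\phi(\xi)\}\big|^2\le Cn^{-1}E|\phi(\xi)|^2. \tag{A.7}$$

By Proposition A.1, we may take for $x_t$ the constant $1$ or any entry of $q_t$, $q_tq_t^\top$, or $\dot q_t=\partial q_t/\partial\nu^\top$. Averages of these variables are $O_P(1)$.

*Step 1: the nonrandom fit.* Let $G=E(bb^\top)(\xi)$, $d=EDb(\xi)$, and $c=(G+k^{-1}\mathrm{Id})^{-1}d$. By (3.2), $d=Eb(\xi)\kappa(\xi)$. Therefore $c$ minimizes

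$$a\mapsto E\{a^\top b(\xi)-\kappa(\xi)\}^2+|a|^2/k .$$

Since $u$ is a homeomorphism of $\mathbb R$ onto $(-1,1)$, the theorem of Weierstrass shows that polynomials in $u$ are dense in $L_2(f)$. Every fixed polynomial is eventually a competitor, and its penalty tends to zero. So the minimum tends to zero, and $\phi_n=c^\top b$ satisfies

$$E(\phi_n-\kappa)^2(\xi)\to0,\qquad|c|^2=o(k),\qquad c^\top d=E\phi_n(\xi)\kappa(\xi)\to J. \tag{A.8}$$

*Step 2: the estimated fit.* With probability tending to one, $\hat\nu_n\in U$. The derivative bounds and (A.7) show that $\hat G-G$, $\hat d-d$, and $\hat\Sigma-\Sigma_n(\nu_0)$ are $\tilde O(\delta)$. As $\hat G$ is positive semidefinite, $(\hat G+k^{-1}\mathrm{Id})^{-1}$ has operator norm at most $k$. Hence

$$\hat c-c=(\hat G+k^{-1}\mathrm{Id})^{-1}\{\hat d-d-(\hat G-G)c\}=\tilde O(\delta). \tag{A.9}$$

In particular $\hat J=c^\top d+\tilde O(\delta)$. By (A.8) and Proposition A.2, $\hat J\hat\Sigma\to J\Sigma$ in probability.

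*Step 3: the Newton step.* The column of $S_n$ belonging to $u^j$ has, at $\nu_0$, the derivative

$$\operatorname{av}(\dot q_t-\operatorname{av}\dot q_t)\,u^j(\xi_t)-\operatorname{av}(q_t-\bar q)q_t^\top\,Du^j(\xi_t).$$

Replace $u^j(\xi_t)$ and $Du^j(\xi_t)$ by their expectations. By (A.7), this changes the array of all these derivatives by $\tilde O(n^{-1/2})$. The first term then vanishes, and the second becomes $-\Sigma_n(\nu_0)EDu^j(\xi)$. In the same way $S_n(\nu_0)=\tilde O(n^{-1/2})$. Taylor's formula therefore gives

$$\hat S=S_n(\nu_0)-\Sigma_n(\nu_0)(\hat\nu_n-\nu_0)d^\top+\tilde O(\delta^2).$$

Multiply by $\hat c$ and use Step 2 to obtain

$$\hat S\hat c=S_n(\nu_0)c-\hat J\hat\Sigma(\hat\nu_n-\nu_0)+\tilde O(\delta^2).$$

The preliminary estimator now cancels from (3.3). With probability tending to one,

$$T_n-\nu_0=(\hat J\hat\Sigma)^{-1}\big\{\operatorname{av}(q_t-\bar q)\phi_n(\xi_t)+o_P(n^{-1/2})\big\}.$$

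The weights $q_t-\bar q$ sum to zero, so the mean of $\phi_n-\kappa$ contributes nothing. By (A.7) and (A.8), replacing $\phi_n$ by $\kappa$ thus costs $o_P(n^{-1/2})$. Replacing $\bar q$ by $m$ then costs $(\bar q-m)\operatorname{av}\kappa(\xi_t)=o_P(n^{-1/2})$. In view of (2.2) and (2.4),

$$\sqrt n(T_n-\nu_0)=\Pi I^{-1}Z_n(\theta_0)+o_P(1). \tag{A.10}$$

*Step 4: local sequences.* By contiguity, (A.10) and the consistency of $\hat J\hat\Sigma$ hold under any local $\theta_n$. Passing to a subsequence, we may assume $\sqrt n(\theta_n-\theta_0)\to\lambda_0$. For $\tilde\theta_n=\theta_n+\lambda/\sqrt n$ we have, with probability tending to one,

$$\Lambda_n(\tilde\theta_n,\theta_0)=\Lambda_n(\tilde\theta_n,\theta_n)+\Lambda_n(\theta_n,\theta_0).$$

Expand all three terms by (2.3), which contiguity permits. Since $\lambda$ is arbitrary, this gives $Z_n(\theta_n)=Z_n(\theta_0)-I\lambda_0+o_P(1)$. Subtracting $\sqrt n(\nu_n-\nu_0)=\Pi\lambda_0+o(1)$ from (A.10) yields the expansion in (3.1). The limit law follows from (2.4) and (2.2). □
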